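# Estimating the Eigenvalues of a Markov Chain Observed with Additive Noise.

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain with a transition density of smoothness $\sigma$ is observed with additive noise whose Fourier transform decays like $|w|^{-\alpha}$. We determine, up to constants, the minimax rate for estimating a simple eigenvalue $\lambda$ of the hidden transition operator. It is $n^{-1/2}$ if $\sigma>\alpha$, it is $n^{-1/2}|\lambda|^{-2\log^* n}$ if $\sigma=\alpha$, and it is
$$n^{-1/2}(\log n)^{2\log(1/|\lambda|)\,/\,\log(\alpha/(\alpha-\sigma))}$$
if $\sigma<\alpha$. These rates are attained without knowing the noise distribution. When $\sigma<\alpha$, independent blocks of observations of any fixed length lose a power of $n$.

## 1 Introduction.

Let $X=(X_t)$ be a stationary real Markov chain with transition operator $\Pi$ and transition density $\pi$. We observe
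$$Y_t=X_t+\varepsilon_t,\qquad 1\le t\le n,$$
where the $\varepsilon_t$ are i.i.d., independent of $X$, and have a density $k$ with $|\hat k(w)|\asymp|w|^{-\alpha}$ at infinity.

Clémençon (2003) showed that a transition density of smoothness $\sigma$ can be estimated in $L^2$ at the rate $(\log n/n)^{\sigma/(2\sigma+4\alpha+2)}$, and Lacour (2008) removed the logarithm. Clémençon's analysis rests on the geometric ergodicity of $X$, and his thresholds are calibrated with ergodicity constants taken as known. We ask whether the speed of ergodicity can itself be read from the noisy data, and how much of the cost of deconvolution this requires. That speed is governed by the nontrivial eigenvalue of largest modulus. We treat any simple nontrivial eigenvalue.

### 1.1 Eigenvalues from direct and partial observations.

When $X$ itself is observed, eigenvalue estimation is well developed: see Hsu et al. (2019) for finite chains, and Christensen (2017) and Kostic et al. (2023) for general state spaces.

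With noise, the spectral methods of Hsu, Kakade & Zhang (2012) and Takeishi, Kawahara & Yairi (2017) assume finitely many hidden states, or observables spanning a finite-dimensional invariant subspace. Prinz, Chodera & Noé (2014) use long lags to reduce the bias caused by an imperfect observable. For unknown additive noise, Gassiat, Le Corff & Lehéricy (2020) prove identifiability and consistency.

In the nonparametric model above, the only rate we know of comes from plugging in an estimate of $\pi$. Its exponent tends to zero as $\alpha$ grows. We show that the true exponent is always $1/2$, and we find the exact remaining factor.

### 1.2 Trading frequency for time.

When $\sigma\le\alpha$, an eigenfunction $\psi$ need not have the form $E[g(Y_0)\mid X_0=\cdot\,]$. One can represent its low frequencies in this way, let the chain smooth the remainder for one step, and start again at a much higher frequency. Each step costs a factor $1/|\lambda|$, and very few steps are needed. This alternation is modelled on the strategy of Lebeau & Robbiano (1995) for controlling the heat equation.

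For the converse, we build a chain that carries a delayed copy of its own past in the fine oscillations of its state. The construction uses Riesz products and a heavy-tailed reference density as in Fan (1991). Its analysis borrows the comparison with erasure channels of Polyanskiy & Wu (2020).

### 1.3 Contents.

Section 2 describes the model (2.1), the observable moments (2.2), the estimator (2.3) and the minimax results (2.4). All proofs are in Section 3.

## 2 Estimation of an eigenvalue from noisy observations.

### 2.1 Statistical model.

**The noise.** We assume that $\hat k$ is of class $C^1$ and that, for some $\alpha,A>0$,
$$|\hat k(w)|\ge A^{-1}(1+|w|)^{-\alpha},\qquad |\hat k(w)|+(1+|w|)|\hat k'(w)|\le A(1+|w|)^{-\alpha}.\tag{1}$$
This covers the exponential ($\alpha=1$), Laplace ($\alpha=2$) and Gamma laws.

**Assumptions.** Let $\mu(dx)=f(x)dx$ be the stationary law, and write $\pi(x,y)=Q(x,y)f(y)$. We denote by $\|\cdot\|$ the norm of the complex space $L^2(\mu)$, and set $\langle g,h\rangle=\int gh\,d\mu$, without conjugation. Transposes are starred, so that $\Pi^*$ is the transition operator of the reversed chain. The norm of the Besov space $B^\sigma_{\infty\infty}$ on $\mathbb R$ or $\mathbb R^2$ is $\|\cdot\|_\sigma$.

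**Definition 1** *Let $\sigma>0$, $R>1$, and let $\mathcal D$ be a compact subset of $\{z\in\mathbb C:0<|z|<1\}$. The class $\mathcal P=\mathcal P_\sigma(R,\mathcal D)$ consists of the chains such that:*

*(A1) $R^{-1}\le Q\le R$, and $\mu(|x|>t)\le R/t$ for all $t>0$;*

*(A2) $\|Q\|_\sigma\le R$;*

*(A3) $\Pi=\lambda\psi\langle\psi^*,\cdot\rangle+S$, where $\lambda\in\mathcal D$, $\langle\psi^*,\psi\rangle=1$, $\|\psi\|,\|\psi^*\|\le R$, $S\psi=S^*\psi^*=0$, and $\|(z-S)^{-1}\|\le R$ for all $z\in\mathcal D$.*

Thus $\lambda$ is the only eigenvalue in $\mathcal D$, and it is simple and well conditioned. Reversibility is not assumed. Conditions (A1) and (A2) hold, after extending $Q$, for any chain on a compact interval whose pair density is positive and lies in $B^\sigma_{\infty\infty}$.

**Smoothness properties.** We use the following standard facts (see Bahouri, Chemin & Danchin (2011), Chapter 2). The space $B^\sigma_{\infty\infty}$ is an algebra, and $\|1/\varphi\|_\sigma$ is controlled by $\|\varphi\|_\sigma$ and $\inf\varphi>0$. Moreover,
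$$\|a\otimes b\|_\sigma\le C(\|a\|_\sigma\|b\|_\infty+\|a\|_\infty\|b\|_\sigma),\qquad \Big\|\sum_j\gamma_j\cos(8^jx)\Big\|_\sigma\le C\sup_j8^{j\sigma}|\gamma_j|.$$
The operators $\Pi,\Pi^*$ are contractions of $L^2(\mu)$, and (A2) gives
$$\|\Pi h\|_\sigma+\|\Pi^*h\|_\sigma\le C\|h\|.\tag{2}$$

### 2.2 Lagged moments of the observations.

Let $K^*g(x)=Eg(x+\varepsilon_1)$. For $h\ge1$,
$$E[g'(Y_0)g(Y_h)]=\langle K^*g',\Pi^hK^*g\rangle .$$
Set $M=\lceil n^{1/50}\rceil$ and $L=\lceil\log n\rceil$. Let $\mathcal G$ be the space of complex functions that vanish outside $[-M,M)$ and are constant on each bin $[j/M,(j+1)/M)$. For $v=(v_0,\dots,v_{L-1})$ and $w$ in $\mathcal G^L$, put
$$|v|=\sum_l\|v_l\|_\infty,\qquad V(v)=\sum_l\Pi^lK^*v_l,\qquad W(w)=\sum_l\Pi^{*l}K^*w_l,$$
$$H_h(w,v)=\sum_{l,l'}E[w_{l'}(Y_0)\,v_l(Y_{h+l+l'})]=\langle W(w),\Pi^hV(v)\rangle .$$
We identify $e\in\mathcal G$ with $(e,0,\dots,0)$. Replacing each expectation by its time average over the first half of the sample defines $\hat H_h$. The second half defines $\tilde H_h$ in the same way.

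### 2.3 An algorithm that does not use the noise distribution.

Fix an integer $J$.

**Algorithm 2**

[1] *Call $(z,v,w)\in\mathcal D\times\mathcal G^L\times\mathcal G^L$ admissible if $\hat H_{2J}(w,v)=1$ and*
$$|\hat H_{h+1}(e,v)-z\hat H_h(e,v)|\le n^{-1/3},\qquad|\hat H_{h+1}(w,e)-z\hat H_h(w,e)|\le n^{-1/3}$$
*for all $1\le h\le J$ and all $e\in\mathcal G$ with $\|e\|_\infty\le1$.*

[2] *Select an admissible triple that minimizes $\max(|v|,|w|)$. If there is none, return $\hat\lambda=0$.*

[3] *Return the projection $\hat\lambda$ of $z+\tilde H_{2J+1}(w,v)-z\tilde H_{2J}(w,v)$ on the closed unit disc.*

Step [1] tests the eigenvalue equations through their residuals, in the spirit of Colbrook & Townsend (2024). Step [2] keeps the variance small. Step [3] is a two-sided Rayleigh correction, whose bias is quadratic in the residuals.

### 2.4 Optimality of the algorithm. Minimax rates.

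Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most 1. When $\sigma<\alpha$, let $\theta=\alpha/(\alpha-\sigma)$. Define
$$m_n=\begin{cases}0&\text{if }\sigma>\alpha,\\ \log^*n&\text{if }\sigma=\alpha,\\ \log\log n/\log\theta&\text{if }\sigma<\alpha,\end{cases}\qquad\qquad\Psi_n(\lambda)=n^{-1/2}|\lambda|^{-2m_n}.$$

#### 2.4.1 Lower bounds.

In the next two statements, $k$ is any known density satisfying (1), $\lambda_0\in(0,1)$ is an interior point of $\mathcal D$, and $R$ is a large enough constant.

**Theorem 3** *For large $n$, the class $\mathcal P$ contains two chains, with eigenvalues $\lambda_0$ and $\lambda_1$, such that $\lambda_1-\lambda_0\asymp\Psi_n(\lambda_0)$ and the two laws of $(Y_1,\dots,Y_n)$ are within $1/2$ in total variation. Consequently,*
$$\inf_{\hat\lambda}\sup_{\mathcal P}\Psi_n(\lambda)^{-1}\big(E|\hat\lambda-\lambda|^2\big)^{1/2}\ge c>0 .$$

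The estimators of $\pi$ recalled in the introduction are built on pairs $(Y_t,Y_{t+1})$. For eigenvalues, the law of a block of fixed length is much less informative than the whole trajectory.

**Proposition 4** *Let $\sigma<\alpha$ and $\ell\ge2$. Every estimator based on $n$ independent copies of $(Y_1,\dots,Y_\ell)$ satisfies, for large $n$,*
$$\sup_{\mathcal P}\big(E|\hat\lambda-\lambda|^2\big)^{1/2}\ge c_\ell\,n^{-\frac12+\frac{\alpha-\sigma}{2\alpha+\sigma}\theta^{2-\ell}} .$$

#### 2.4.2 Upper bounds.

**Theorem 5** *Assume (1), and let $J\ge102(1+\alpha+\sigma)/\sigma$. For large $n$, Algorithm 2 satisfies*
$$\sup_{\mathcal P}\Psi_n(\lambda)^{-1}\big(E|\hat\lambda-\lambda|^2\big)^{1/2}\le C,$$
*where $C$ depends only on $\alpha,\sigma,A,R,\mathcal D$ and $J$.*

The algorithm uses neither $k$ nor $R$. It adapts at no cost in rate to all $(\alpha,\sigma)$ compatible with $J$.

**Example 6** Take Laplace noise and $\sigma=1$. The rate recalled above for $\pi$ is $n^{-1/12}$, and independent pairs cannot give an eigenvalue faster than $n^{-3/10}$. From one trajectory, the optimal rate is $(\log n)^2/\sqrt n$ at $\lambda=1/2$ and $(\log n)^4/\sqrt n$ at $\lambda=1/4$.

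**Remark 7** Our assumptions are stronger than those of Clémençon (2003): smoothness is global, the chain is uniformly ergodic, and (1) involves $\hat k'$. For $\sigma\le\alpha$ the chains in Theorem 3 are not reversible, and we do not claim that bound for the reversible subclass. Neither the constants nor the cost of computing step [2] have been optimized.

## 3 Proofs of Theorems 3 and 5 and of Proposition 4.

Throughout, $n$ is large, and $C,c$ are positive constants that may change from line to line.

### 3.1 The upper bound.

**Approximation of the eigenfunctions.** Let $\Gamma(N)$ equal $1$, $\log N$ or $N^{\alpha-\sigma}$ according as $\sigma>\alpha$, $\sigma=\alpha$ or $\sigma<\alpha$. Put $\bar N=M^{1/(2(1+\alpha+\sigma))}$.

**Lemma 8** *There is a constant $C_1\ge1$ such that, for all $r\in L^2(\mu)$ and $2\le N\le\bar N$, some $g\in\mathcal G$ satisfies*
$$\|g\|_\infty\le C_1\Gamma(N)\|r\|,\qquad\|\Pi r-K^*g\|\le C_1N^{-\sigma}\|r\|.$$
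*The same holds with $\Pi^*$ in place of $\Pi$.*

**Proof.** Let $\|r\|=1$. By (2), the Littlewood–Paley decomposition $\Pi r=\sum_{j\ge0}h_j$ has $\|h_j\|_\infty\le C2^{-j\sigma}$. Take the usual smooth cutoffs $\chi_j$, equal to 1 near the spectrum of $h_j$ and supported where $1+|w|\asymp2^j$. Define $\xi_j$ by $\hat\xi_j(w)=\chi_j(w)/\hat k(-w)$. These functions play the role of the vaguelettes of Donoho (1995).

By (1), $\|\hat\xi_j\|_2\le C2^{j(\alpha+1/2)}$ and $\|\hat\xi_j'\|_2\le C2^{j(\alpha-1/2)}$. Hence
$$\|\xi_j\|_1\le C(\|\hat\xi_j\|_2\|\hat\xi_j'\|_2)^{1/2}\le C2^{j\alpha}.$$
The function $g^0=\sum_{2^j\le N}\xi_j*h_j$ therefore satisfies $\|g^0\|_\infty\le C\Gamma(N)$ and $\|\Pi r-K^*g^0\|_\infty\le CN^{-\sigma}$. By Bernstein's inequality, its derivative is bounded by $CN\Gamma(N)$.

Let $g\in\mathcal G$ agree with $g^0$ at the left end of each bin. Since $\hat k$ is Lipschitz, $P(|\varepsilon_1|>t)\le C/t$, so $P(|Y_1|\ge M)\le C/M$. Jensen's inequality gives
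$$\|K^*(g-g^0)\|\le\big(E|g-g^0|^2(Y_1)\big)^{1/2}\le C\Gamma(N)\big(N/M+M^{-1/2}\big)\le CN^{1+\alpha}M^{-1/2}\le CN^{-\sigma}.\qquad\blacksquare$$

The choices of $M$ and $J$ ensure that
$$\Gamma(\bar N)\le Cn^{1/100},\qquad(C_1\bar N^{-\sigma})^{J-1}\le1/n.\tag{3}$$
Note also that $|\lambda|^{-m_n}\le(\log n)^C$.

**Lemma 9** *There are $v^0,w^0\in\mathcal G^L$ with $|v^0|,|w^0|\le C|\lambda|^{-m_n}$ and*
$$\|V(v^0)-\psi\|+\|W(w^0)-\psi^*\|\le n^{-1/2}.$$

**Proof.** Let $N_0$ be a large constant, and let $N_{i+1}$ be the largest $N\le\bar N$ such that
$$\Gamma(N)\le N_i^\sigma\,\Gamma(N_i)/(2C_1).\tag{4}$$
This sequence is nondecreasing. If $\sigma>\alpha$, then $N_1=\bar N$. In the other two cases, as long as $\bar N$ has not been reached:

- if $\sigma=\alpha$, then $N_{i+1}^\sigma\ge\exp(N_i^\sigma)$;
- if $\sigma<\alpha$, then $\log N_{i+1}=\theta\log N_i-C$, so that $\log N_i\ge\theta^i$.

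In all cases the sequence reaches $\bar N$ at an index $i_*\le m_n+1$. Put $m=i_*+J\le L$.

Set $r_0=\psi$ and $r_{i+1}=\Pi r_i-K^*g_i$, where $g_i$ is given by Lemma 8 for $(r_i,N_i)$. Then $\|r_i\|\le\tau_i$, where $\tau_0=R$ and $\tau_{i+1}=C_1N_i^{-\sigma}\tau_i$. By (4), the quantity $\Gamma(N_i)\tau_i$ is at least halved at each step, so $\sum_i\|g_i\|_\infty\le C$. By (3), $\tau_m\le R/n$. Finally,
$$\lambda^m\psi=\Pi^m\psi=\sum_{i<m}\Pi^{m-1-i}K^*g_i+r_m .$$
Take $v^0=\lambda^{-m}(g_{m-1},\dots,g_0,0,\dots,0)$. The same argument with $\Pi^*$ gives $w^0$. ∎

**Probability bounds.**

**Lemma 10** *Let $\|g\|_\infty,\|g'\|_\infty\le1$ and $1\le h\le n/4$. The average of $g'(Y_t)g(Y_{t+h})$ over either half of the sample deviates from its mean by more than $x$ with probability at most $4e^{-cnx^2}$, uniformly in $h$.*

**Proof.** Changing one $Y_t$ changes the average by at most $C/n$. Since $Q\ge1/R$, two copies of the chain $(X,Y)$ can be coupled so that they differ after $s$ steps with probability at most $(1-1/R)^s$. The increments of the Doob martingale of the average are therefore bounded by $CR/n$. Apply Azuma's inequality to the real and imaginary parts. ∎

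Apply this lemma with $x=n^{-0.49}$ to the $4M^4$ pairs of bin indicators and to all lags up to $2L+2J+1$. On an event $\Omega$ that depends on the first half of the sample and has probability at least $1-1/n$, we obtain
$$|\hat H_h(w,v)-H_h(w,v)|\le n^{-2/5}|w||v|\qquad\text{for all }v,w\text{ and }1\le h\le2J+1.\tag{5}$$

**Proof of Theorem 5.** Work on $\Omega$. By Lemma 9 and (5), $\hat H_{2J}(w^0,v^0)=\lambda^{2J}+o(1)$, and the triple $(\lambda,v^0,w^0/\hat H_{2J}(w^0,v^0))$ is admissible. The selected triple $(z,v,w)$ therefore satisfies
$$|v|,|w|\le B:=C|\lambda|^{-m_n}.$$

Put $r_h=\Pi^h(\Pi-z)V(v)$. Admissibility and (5) give $|\langle K^*e,r_h\rangle|\le2n^{-1/3}\|e\|_\infty$ for $e\in\mathcal G$ and $1\le h\le J$. For $\|r\|\le1$, write $\langle r,r_{h+1}\rangle=\langle\Pi^*r,r_h\rangle$ and approximate $\Pi^*r$ by Lemma 8 with $N=\bar N$. This yields
$$\|r_{h+1}\|\le2C_1\Gamma(\bar N)n^{-1/3}+C_1\bar N^{-\sigma}\|r_h\| .$$
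Since $\|r_1\|\le2B$, (3) implies $\|r_J\|\le\delta:=n^{-0.3}$. The same reasoning applies to $w$. Hence $\phi=\Pi^JV(v)$ and $\phi^*=\Pi^{*J}W(w)$ have norms at most $B$, and
$$\|(\Pi-z)\phi\|\le\delta,\qquad\|(\Pi^*-z)\phi^*\|\le\delta,\qquad|\langle\phi^*,\phi\rangle-1|\le\delta .$$

Write $\phi=\gamma\psi+q$ with $\langle\psi^*,q\rangle=0$, so that $(\Pi-z)\phi=\gamma(\lambda-z)\psi+(S-z)q$. Pairing with $\psi^*$ gives $|\gamma(\lambda-z)|\le R\delta$, and then (A3) gives $\|q\|\le C\delta$. It follows that $1/2\le|\gamma\langle\phi^*,\psi\rangle|\le|\gamma|BR$, whence $|z-\lambda|\le CB\delta$. The bias of step [3] is thus
$$z+H_{2J+1}(w,v)-zH_{2J}(w,v)-\lambda=(z-\lambda)(1-\langle\phi^*,\phi\rangle)+\langle(\Pi^*-\lambda)\phi^*,q\rangle=O(B^2\delta^2),$$
which is $o(n^{-1/2})$.

Since $Q\le R$, the joint law of the two half-samples is at most $R$ times the product of their laws. Under the product law, condition on the first half. Lemma 10 and Minkowski's inequality bound the $L^2$ norm of $(\tilde H_h-H_h)(w,v)$, for $h\in\{2J,2J+1\}$, by
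$$C|v||w|n^{-1/2}\le CB^2n^{-1/2}\le C\Psi_n(\lambda).$$
Finally, the complement of $\Omega$ contributes at most $4/n$ to the squared risk. ∎

### 3.2 The lower bounds.

**A reference chain.** Let $f_0$ be the average of the Fejér density $4\sin^2(x/4)/(\pi x^2)$ and its translate by $2\pi$. Then $f_0\asymp(1+x^2)^{-1}$, and $\hat f_0$ is Lipschitz and supported in $[-1/2,1/2]$. For a trigonometric polynomial $h=\sum_{\nu\in\mathbb Z}h_\nu e^{i\nu x}$, set
$$\bar h=h_0=\int hf_0,\qquad|h|_1=\sum_\nu|h_\nu|,\qquad[h]^2=\sum_{\nu\ne0}|h_\nu|^2|\nu|^{-2\alpha}.$$
We have $k*f_0(y)\ge c(1+y^2)^{-1}$, and the functions $\hat f_0(\cdot-\nu)$ have essentially disjoint supports. Plancherel's formula, applied to $\hat k\,\widehat{f_0h}$ and to its derivative, gives with (1)
$$\int\frac{|k*(f_0h)|^2}{k*f_0}\le C[h]^2\qquad\text{if }\bar h=0.\tag{6}$$
Suppose that $\bar h=0$, and that all frequencies $\nu$ of $h$ and $\nu'$ of $G$ satisfy either $\nu+\nu'=0$ or $|\nu+\nu'|\ge|\nu|/2$. The triangle inequality then gives
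$$[Gh]\le2^\alpha|G|_1[h].\tag{7}$$

Choose a real trigonometric polynomial $u$ with $\bar u=0$, $\|u\|_\infty<1$ and $\rho_0:=\overline{u^2}>\lambda_0$. A Fejér mean of the square wave will do. Put $\kappa=\lambda_0/\rho_0\in(0,1)$ and $Q_\circ=1+\kappa\,u\otimes u$.

**Lemma 11** *Let $\tilde Q(x,y)f_0(y)$ be a transition density with $\|\tilde Q\|_\sigma\le C$. If $\|\tilde Q-Q_\circ\|_\infty$ is below a small constant and $R$ is large enough, the chain belongs to $\mathcal P$.*

**Proof.** The function $\tilde Q$ is bounded above and below. The stationary density is $f=f_0\varphi$, where $\varphi=\int\tilde Q(x,\cdot)f(x)dx$ obeys the same bounds and has $\|\varphi\|_\sigma\le C$. Hence (A1) and (A2) hold with $Q=\tilde Q/\varphi$.

On $L^2(f_0)$, the kernel $Q_\circ$ defines a self-adjoint operator of rank two, with nonzero eigenvalues $1$ and $\lambda_0$. A small perturbation has a rank-one Riesz projection near $\lambda_0$, of bounded norm. The remainder $S$ is close to the projection on constants, whose spectrum $\{0,1\}$ avoids $\mathcal D$. Since the norms of $L^2(f_0)$ and $L^2(\mu)$ are equivalent, (A3) follows. ∎

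If $\sigma>\alpha$, compare $\kappa$ with $\kappa+cn^{-1/2}$. The Kullback–Leibler divergence between the hidden paths is $O(c^2)$, which proves Theorem 3 in this case. From now on, $\sigma\le\alpha$.

**Choice of frequencies.** Let $T$ be a large integer, and put $t_i=0$ for $i\le0$. For $i\ge1$, define
$$\begin{aligned}t_i&=\lceil(\theta-1)(t_{i-2}+t_{i-4}+\cdots)\rceil+Ti^2,&I_i&=\{t_i\}&&\text{if }\sigma<\alpha,\\ t_i&=2T^{\,i+t_{i-2}},&I_i&=\{t_i/2+1,\dots,t_i\}&&\text{if }\sigma=\alpha.\end{aligned}$$
By induction, $t_{i+1}\ge t_i+T$ in the first case and $t_{i+1}\ge Tt_i$ in the second. Thus the blocks $I_i$ are disjoint and increasing.

With $c_0=1-8^{-\alpha}$, introduce a smooth and a rough function on each block:
$$s_i=2^{-i}\sum_{j\in I_i}8^{-j\sigma}\cos(8^jx),\qquad r_i=c_02^{-i}\sum_{j\in I_i}8^{(j-t_i)\alpha}\cos(8^jx).$$
Then $|s_i|_1,|r_i|_1\le2^{-i}$. Put
$$\rho_i=\overline{s_ir_i}=\tfrac{c_0}2\,4^{-i}|I_i|8^{-\sigma t_i},\qquad d_i=|I_i|^{1/2}8^{-\alpha t_i},\qquad\Lambda_i=\rho_i\Lambda_{i-2},\qquad\Lambda_{-1}=\Lambda_0=1.$$

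**Lemma 12** *For $T$ large enough:*

*(i) $\Lambda_i\ge2^id_i$;*

*(ii) $d_{i+1}\le d_i/2$, and $d_1\to0$ as $T\to\infty$;*

*(iii) $[r_i]+[s_ir_i]+\rho_i[s_i]+[s_{i+1}]\le Cd_i$, with $C$ independent of $T$;*

*(iv) for a suitable integer $C_2=C_2(T)$, the choice $m=\lfloor m_n\rfloor-C_2$ gives $8^{(2\alpha+\sigma)t_{2m}}\le\sqrt n$.*

**Proof.** (i) If $\sigma<\alpha$, then $\sigma=(\alpha-\sigma)(\theta-1)$, so $\sigma(t_{i-2}+t_{i-4}+\cdots)\le(\alpha-\sigma)(t_i-Ti^2)$. Hence
$$\Lambda_i\ge(c_0/2)^i\,4^{-i^2}8^{(\alpha-\sigma)Ti^2}d_i .$$
If $\sigma=\alpha$, induction gives $\Lambda_{i-2}\ge8^{-\alpha t_{i-2}}$, and so
$$\Lambda_i\ge\tfrac{c_0}2\,4^{-i}T^{(i+t_{i-2})/2}8^{-\alpha t_{i-2}}d_i .$$
Both bounds exceed $2^id_i$ for large $T$.

(ii) This follows from the growth of $(t_i)$.

(iii) Directly, $[r_i]\le d_i$, and then (7) bounds $[s_ir_i]$. Next, $[s_i]\le8^{-\alpha\min I_i}$, so $[s_{i+1}]\le d_i$. Finally, $\rho_i[s_i]$ is at most $d_i$ if $\sigma<\alpha$, and at most $t_i^{1/2}8^{-\alpha t_i/2}d_i$ if $\sigma=\alpha$.

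(iv) If $\sigma<\alpha$, the sums $\Sigma_m=t_2+t_4+\dots+t_{2m}$ satisfy $\Sigma_m\le\theta\Sigma_{m-1}+5Tm^2$. Thus $t_{2m}\le C\theta^m\le C\theta^{-C_2}\log n$. If $\sigma=\alpha$, then $t_{2m}\le\exp(C't_{2m-2})$ for $m\ge2$, so $y_m=2C't_{2m}$ satisfies $y_m\le e^{y_{m-1}}$. Hence $\log^*t_{2m}\le m+C$, and $t_{2m}\le\log\log n$ once $C_2$ is large. ∎

**A hidden delay line.** Take $m$ as in (iv) and let $D=2m$. Each *station* $i\in\{0,\dots,D\}$ has a writing function $b_i$ and a reading function $a_i$:
$$(b_0,a_0)=(u,u),\qquad(b_i,a_i)=(s_i,r_i)\ \text{ for odd }i,\qquad(b_i,a_i)=(r_i,s_i)\ \text{ for even }i\ge2 .$$

We shall use the following *separation property*. A product containing at most two functions from each station below $i$ has degree at most
$$2\deg u+2\sum_{1\le i'<i}8^{t_{i'}}\le\tfrac12\,8^{\min I_i},$$
whereas all frequencies of $s_i$, $r_i$ and $s_ir_i$ are multiples of $8^{\min I_i}$. In particular, the means of such products factorize over the stations.

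Given $\eta\in[0,1]$, generate $X_t$ and sign vectors $\omega_t,\zeta_t\in\{\pm1\}^{D+1}$ in turn:

1. Given $\omega_t$, draw $X_t$ from the density $f_0\prod_i(1+\omega^i_tb_i)$.
2. Given $X_t$, draw independent signs $\zeta^i_t$ with means $a_i(X_t)$.
3. Pass the signs one step along the line $0\to1\to3\to\cdots\to D-1\to D\to D-2\to\cdots\to2$. That is, $\omega^i_{t+1}$ copies the sign $\zeta_t$ of the station preceding $i$. There are two exceptions, drawn independently: $\omega^D_{t+1}$ has mean $\eta\zeta^{D-1}_t$, and $\omega^0_{t+1}$ has mean $\kappa\zeta^0_t+(1-\kappa)\zeta^2_t$.

By separation, the $\zeta^i_t$ are independent given $\omega_t$, with means $\rho_i\omega^i_t$.

We compare $\eta=0$ with the value defined by
$$\eta\Lambda_{D-1}\Lambda_D=c_1n^{-1/2},\tag{8}$$
where $c_1\le1$ is small. By (i) and (iv), $\eta\le8^{-\sigma t_D}$.

The process $X$ is a Markov chain with transition density $\tilde Q(x,y)f_0(y)$, where
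$$\tilde Q=Q_1\,(1+\eta\,r_{D-1}\otimes r_D)\prod_{\substack{1\le i\le D-3\\ i\text{ odd}}}(1+r_i\otimes s_{i+2})\prod_{\substack{2\le i\le D-2\\ i\text{ even}}}(1+s_{i+2}\otimes r_i)$$
and
$$Q_1=Q_\circ+u\otimes s_1+\kappa\,1\otimes(us_1)+(1-\kappa)\big(s_2\otimes u+(us_2)\otimes(us_1)\big).$$
We have $\|s_i\|_\sigma\le C2^{-i}$, $\|r_i\|_\sigma\le C2^{-i}8^{\sigma t_i}$ and $\|s_i\|_\infty\le C8^{-\sigma\min I_i}$. So the tensor of index $i$ in the two products has Besov norm at most $C2^{-i}$ and supremum at most $C2^{-i}8^{-\sigma T}$. Likewise, $Q_1-Q_\circ$ and $\eta\,r_{D-1}\otimes r_D$ have bounded Besov norms and suprema $O(8^{-\sigma T})$. By Lemma 11, both chains belong to $\mathcal P$ when $T$ is large.

Since $\Pi a_i=\rho_iE[\omega^i_{t+1}\mid X_t=\cdot\,]$, the span of $a_0,\dots,a_D$ is invariant under $\Pi$. On this span, the matrix of $\Pi$ consists of one cycle of length $D+1$ and the single diagonal entry $\rho_0\kappa=\lambda_0$. Its eigenvalues solve
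$$z^D(z-\lambda_0)=\rho_0(1-\kappa)\,\eta\Lambda_{D-1}\Lambda_D .$$
For $\eta=0$, the eigenvalue in $\mathcal D$ is $\lambda_0$. Under (8), there is a root $\lambda_1>\lambda_0$ with $\lambda_1-\lambda_0\le n^{-1/2}\lambda_0^{-D}=o(1/D)$. Therefore $\lambda_1\in\mathcal D$, $(\lambda_1/\lambda_0)^D\to1$, and
$$\lambda_1-\lambda_0\asymp n^{-1/2}\lambda_0^{-2m}\asymp\Psi_n(\lambda_0).\tag{9}$$

**Reduction to erasures.** Write $\beta_t=(\omega_t,\zeta_t)$. Given all the $\beta_t$, the $Y_t$ are independent with densities $k*(f_0G_{\beta_t})$, where
$$G_\beta=\Phi_D,\qquad\Phi_i=\prod_{i'=0}^i\frac{(1+\omega^{i'}b_{i'})(1+\zeta^{i'}a_{i'})}{1+\omega^{i'}\zeta^{i'}\rho_{i'}} .$$
Uniformly in $T$ and $D$, we have $G_\beta\ge c$ and $|\Phi_i|_1\le C$.

At a station $i\ge1$, let $\beta_i^-$ be the sign multiplying $s_i$, and $\beta_i^+$ the sign multiplying $r_i$. Let $\beta^{(i)}$ consist of all signs of stations $0,\dots,i$, together with $\beta^-_{i+1}$ if $i<D$.

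**Lemma 13** *For $T$ large, there is a probability vector $(p_0,\dots,p_D)$, with $p_i=C_32^id_i^2$ for $i\ge1$, that has the following property. For any two laws $\mathsf P,\mathsf P'$ of $\beta$,*
$$\mathrm{KL}(\mathsf P_Y\|\mathsf P'_Y)\le\sum_{i=0}^Dp_i\,\mathrm{KL}(\mathsf P^{(i)}\|\mathsf P'^{(i)}),$$
*where $\mathsf P_Y$ is the induced law of one observation and $\mathsf P^{(i)}$ is the law of $\beta^{(i)}$.*

**Proof.** Let $G^{(i)}=\Phi_i(1+\beta^-_{i+1}s_{i+1})$ for $i<D$, and $G^{(D)}=G_\beta$. Then $G^{(i)}$ depends only on $\beta^{(i)}$, and
$$G^{(i)}-G^{(i-1)}=\beta_i^+\Phi_{i-1}\frac{r_i+\beta_i^-(s_ir_i-\rho_i)-\rho_is_i}{1+\beta_i^-\beta_i^+\rho_i}+\beta^-_{i+1}\Phi_is_{i+1},$$
the last term being absent when $i=D$. By separation, (7) and (iii), this difference has mean zero and $[G^{(i)}-G^{(i-1)}]\le Cd_i$.

Suppose first that $\beta^{(0)}$ takes one and the same value under both laws, so that $G^{(0)}$ cancels. Bound $\mathrm{KL}$ by $\chi^2$, then use $G_\beta\ge c$, (6), and the Cauchy–Schwarz and Pinsker inequalities:
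$$\mathrm{KL}(\mathsf P_Y\|\mathsf P'_Y)\le C\Big(\sum_{i\ge1}d_i\|\mathsf P^{(i)}-\mathsf P'^{(i)}\|_{TV}\Big)^2\le\sum_{i\ge1}C_32^id_i^2\,\mathrm{KL}(\mathsf P^{(i)}\|\mathsf P'^{(i)}).$$
The constant $C_3$ does not depend on $T$. By (ii), $\sum_{i'\ge i}p_{i'}\le2p_i$ for $i\ge1$, and $2p_1\le1$ for large $T$. Set $p_0=1-\sum_{i\ge1}p_i$.

In general, adjoin $\beta^{(0)}$ to $Y$ and apply this bound conditionally on $\beta^{(0)}$. Writing $\mathrm{KL}_i=\mathrm{KL}(\mathsf P^{(i)}\|\mathsf P'^{(i)})$, the chain rule gives the bound $\mathrm{KL}_0+\sum_{i\ge1}p_i(\mathrm{KL}_i-\mathrm{KL}_0)$, which is the claim. ∎

We now fix $T$ large enough for all the preceding statements.

**Proof of Theorem 3.** Start both chains at time $-n$ from independent fair signs $\omega_{-n}$. Since $\tilde Q\ge c$, this changes each law of $(Y_1,\dots,Y_n)$ by at most $(1-c)^n$ in total variation.

Let $(\iota_t)$ be i.i.d. with law $(p_i)$, independent of everything else. The right side in Lemma 13 is the divergence for the observation $(\iota_t,\beta_t^{(\iota_t)})$. Replace the $Y_t$, $|t|\le n$, by these observations one at a time. By the chain rule, and by Lemma 13 applied to the conditional laws of $\beta_t$ given the other observations, no replacement decreases the divergence. It thus suffices to bound the divergence of the *revealed* signs given $(\iota_t)$. The signs of station 0 are always revealed.

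The signs travel along strands
$$\zeta^0_t,\ \omega^1_{t+1},\ \zeta^1_{t+1},\ \omega^3_{t+2},\ \dots,\ \zeta^2_{t+D},\ \omega^0_{t+D+1}.$$
Each sign outside station 0 lies on exactly one strand. On a given strand, write $U_{-1}=\zeta^0_t$, $U_0=\zeta^2_{t+D}$, and $U_i=\beta_i^+$ for $1\le i\le D$. The copying rule says that $\beta^-_i=U_{i-2}$. The sequence
$$U_{-1},U_1,\dots,U_{D-1},U_D,U_{D-2},\dots,U_0$$
is a symmetric binary Markov chain, with successive correlations $\rho_1,\rho_3,\dots,\rho_{D-1},\eta,\rho_D,\dots,\rho_2$.

Sum out the unrevealed signs, strand by strand. The likelihood becomes a product of conditional probabilities of two kinds:

- that of each $\zeta^0_t$ given $\omega^0_t$;
- that of each other revealed sign given the previous revealed sign on its strand, and also given $\zeta^0_{t+D}$ for the final sign $\omega^0_{t+D+1}$.

At most one factor per strand depends on $\eta$. Let $U_i$ be the last revealed sign with odd index, and $U_{i'}$ the first revealed sign with even index. If there is no such even index, use $\omega^0_{t+D+1}$ instead and set $i'=0$. The conditional mean in this factor is $0$ or $\pm\kappa$ when $\eta=0$, and it moves by at most $\eta\Lambda_{D-1}\Lambda_D/(\Lambda_i\Lambda_{i'})$. By (8), the strand contributes at most
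$$\frac{c_1^2}{(1-\kappa^2)\,n}\,\Lambda_i^{-2}\Lambda_{i'}^{-2}$$
to the divergence. A strand cut by an end of the time interval obeys the same bound or contributes nothing.

For $i\ge1$, the sign $U_i$ is revealed only if $\iota_t\ge i$ at one of at most two times. By (i), this has probability at most $4p_i\le C2^{-i}\Lambda_i^2$. The odd and even halves of a strand occupy disjoint times, so they are revealed independently. The expected value of $\Lambda_i^{-2}\Lambda_{i'}^{-2}$ is therefore at most $(1+C\sum_{j\ge1}2^{-j})^2\le C$.

At most $2n$ strands contribute, so the total divergence is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality gives total variation at most $1/2$. Under one of the two chains, any estimator then errs by at least $(\lambda_1-\lambda_0)/2$ with probability at least $1/4$. Together with (9), this proves the theorem. ∎

**Proof of Proposition 4.** Put $m=\ell-1$ and $N_i=\lceil N^{\theta^{i-1}}\rceil$, with $N$ large. Let $e_i=\cos(N_ix)$ and $e_i'=\cos(2N_ix)$ for $1\le i\le m$, and $e_0=e_0'=u$. For $\eta\in\{0,N_m^{-\sigma}\}$, consider
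$$\tilde Q=Q_\circ+\sum_{i=1}^mN_i^{-\sigma}(e_{i-1}\otimes e_i+e_i'\otimes e'_{i-1})+\eta\,e_m\otimes e_m' .$$
Both chains have stationary density $f_0$, and they lie in $\mathcal P$ by Lemma 11. As before, the eigenvalue solves
$$z^{2m}(z-\lambda_0)=\rho_04^{-m}\eta\prod_{i=1}^mN_i^{-2\sigma}.$$
Since $\prod_iN_i^{-\sigma}\asymp N^{\alpha-\sigma}N_m^{-\alpha}$, the two eigenvalues differ by an amount of order $N^{2(\alpha-\sigma)}N_m^{-2\alpha-\sigma}$.

Expand the difference of the two products $\prod_{t<\ell}\tilde Q(x_t,x_{t+1})$. It is a sum of a bounded number of tensor products, each containing a link $N_m^{-\sigma}e_m\otimes e_m'$. From such a link, move left for as long as the successive links are $e_{m-1}\otimes e_m$, $e_{m-2}\otimes e_{m-1}$, and so on.

At most $m-1$ links are available. We therefore stop at a coordinate carrying $e_ih$, where $i\ge1$ and $h$ is $1$, $u$ or a cosine other than $e_i$. This product has mean zero, and $[e_ih]\le CN_i^{-\alpha}$. Including the coefficients met on the way, we have collected a factor
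$$CN_i^{-\alpha}\prod_{i<j\le m}N_j^{-\sigma}\le CN_m^{-\alpha}.$$
Moving right gives a second such factor, and all other factors are bounded.

By (6) and $\tilde Q\ge c$, the $\chi^2$ divergence between the two laws of $(Y_1,\dots,Y_\ell)$ is at most $CN_m^{-4\alpha-2\sigma}$. Choose $N$ so that $N_m^{2\alpha+\sigma}$ is a large constant multiple of $\sqrt n$, up to rounding. The $n$-fold product laws are then within $1/2$ in total variation, while the eigenvalues differ by an amount of order $n^{-1/2+\frac{\alpha-\sigma}{2\alpha+\sigma}\theta^{2-\ell}}$. ∎
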